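# Iterative Algorithms for a Quasicomplementarity Problem: Arbitrary Initial Vectors and Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quasicomplementarity problem $\min\{Au-f,\ u-Bu\}=te$, where $A$ is a continuous surjective M-function, $B$ is order-preserving and bounded above, $e=(1,\dots,1)$, and $t$ is a real shift of the data. The map $B$ may be discontinuous, and the initial vector is fixed but arbitrary. For almost every $t$, the sequential algorithm of Zhou, Zan and Zeng converges geometrically to a cycle. A two-phase extension of their Schwarz algorithm converges to a solution for all but countably many $t$. If $A$ is locally Lipschitz, this convergence is geometric for almost every $t$, and we bound the measure of the set of slow shifts with the sharp order. For such $A$ and almost every $t$, a Schwarz algorithm with sufficiently small constant damping also converges geometrically to a solution.

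**Key words:** Quasicomplementarity problem, Schwarz algorithm, Order-preserving map, Global convergence, Geometric convergence.

## 1. Introduction

Let $A,B:R^n\to R^n$ and $f\in R^n$ be given. The quasicomplementarity problem (QCP) asks for a vector $u$ with

$$\min\{Au-f,\ u-Bu\}=0. \tag{1}$$

It is the discrete form of a quasivariational inequality of obstacle type [5]. For constant $B$ it is an ordinary complementarity problem (CP). Adding $te$ to $f$ and to $B$, where $t\in R$ and $e=(1,\dots,1)$, embeds (1) in the family

$$\min\{Au-f,\ u-Bu\}=te. \tag{2}$$

A subsolution (supersolution) satisfies (2) with $\le$ ($\ge$) in place of equality.

Throughout the paper we make the following assumption.

**(H)** $B$ is order-preserving, and $Bv\le b$ for some $b\in R^n$ and all $v$. The operator $A$ is continuous, surjective and an M-function [13], that is,

$$v\le w,\ v_j=w_j\ \Longrightarrow\ (Av)_j\ge (Aw)_j, \tag{3}$$

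$$Av\le Aw\ \Longrightarrow\ v\le w. \tag{4}$$

Zhou, Zan and Zeng [17] treated (1) by a sequential CP algorithm (SCP) and a Schwarz algorithm (SA). Their assumptions imply (H) and include continuity of $B$. They proved monotonic convergence, without a rate, when SCP starts from a bound for all its iterates and SA starts from a subsolution.

The results known to us on rates or on arbitrary initial vectors need more structure. Hanouzet and Joly [8] obtain a geometric rate for the sequential iteration from concavity and positivity. Badea and Wang [3] obtain one for a Schwarz method with a fixed constraint set. The global convergence theorem of El Baz [7] concerns uniquely solvable M-function equations. The globally convergent Newton method of Alphonse, Christof, Hintermüller and Papadopoulos [2] requires a Newton differentiable contraction.

In monotone dynamics, convergence to cycles is known for typical orbits of smooth, strongly monotone maps [12, 16], and for a class of convex monotone maps [1]. The iteration maps of (2) need not be continuous, strongly monotone or convex.

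We show that none of this structure is needed if a negligible set of shifts is excluded. Fix any initial vector.

- SCP converges geometrically to a cycle for almost every $t$. The cycle is a single solution when the iterates are monotonic (Theorem 1).
- A two-phase Schwarz algorithm, which coincides with SA on subsolutions, converges to a solution for all but countably many $t$. For locally Lipschitz $A$ the rate is geometric for almost every $t$, and the number of iterations obeys an explicit bound of sharp order (Theorem 2).
- For locally Lipschitz $A$ and almost every $t$, every sufficiently small constant damping also gives geometric convergence to a solution (Theorem 3).

These statements make no claim about one prescribed $t$. Examples show that exceptional shifts and cycles do occur, and that the Schwarz rate in Theorem 2 can fail on a whole interval without the Lipschitz condition.

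The proofs draw on several earlier ideas. Exploiting the almost everywhere differentiability of a monotone function of a parameter is Struwe's device [14]. Lemma 2 is a quantitative relative of Echenique's principle [6] that increasing branches of equilibria are stable. The combination of recurrence with order goes back to Hirsch [9, 10]. The passage to continuous time in Section 5 is familiar from stochastic approximation [4].

We write $N=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the $\ell^1$ norm. The relation $x\ll y$ means $x_j<y_j$ for all $j$. A box is a set $[x,y]=\{z:x\le z\le y\}$. Extrema and upper and lower limits of vectors are taken componentwise.

## 2. Sequential CP Algorithm

**Algorithm SCP** ([17], applied to (2))

$1^0$. Choose any $u^0\in R^n$ and set $k:=0$.

$2^0$. Compute $u^{k+1}$ from $\min\{Au^{k+1}-f,\ u^{k+1}-Bu^k\}=te$.

$3^0$. Increase $k$ by one and return to $2^0$.

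We begin with the standard comparison principle, in a form that also covers subdomain problems.

**Lemma 1.** *Let $J\subset N$ and $x,\psi,g\in R^n$. If $v_j\le w_j$ for $j\notin J$ and*

$$\min\{Av-g,\ v-\psi\}_J\le 0\le\min\{Aw-g,\ w-\psi\}_J,$$

*then $v\le w$. The CP*

$$\min\{Av-g,\ v-\psi\}_J=0,\qquad v_j=x_j\quad(j\notin J)$$

*has a unique solution $S_J(x,\psi,g)$, which is order-preserving in all three arguments.*

**Proof.** Put $y=\max\{v,w\}$. If $v_j>w_j$, then $j\in J$ and $v_j>\psi_j$, so (3) gives $(Ay)_j\le(Av)_j\le g_j\le(Aw)_j$. For the other indices $y_j=w_j$, and again $(Ay)_j\le(Aw)_j$. By (4), $y\le w$. This proves the comparison, and with it uniqueness and order preservation.

For existence let $w=A^{-1}\max\{Ax,A\psi,g\}$, so that $w\ge x$, $w\ge\psi$ and $Aw\ge g$. Let $\Pi$ be the projection onto the box of vectors that equal $x$ off $J$ and lie between $\psi$ and $w$ on $J$. Brouwer's theorem gives $v=\Pi(v-Av+g)$. For $j\in J$, the number $(Av-g)_j$ is nonpositive if $v_j>\psi_j$ and nonnegative if $v_j<w_j$. By (3) it is also nonnegative if $v_j=w_j$. Thus $v$ solves the CP. ∎

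**Remark 1.** In [17], $A$ is continuous, $(Av,v-b)/\|v\|\to\infty$ as $\|v\|\to\infty$, and $A$ is strictly T-monotonic: $(Av-Aw,(v-w)^+)>0$ unless $v\le w$. The last condition gives (4) at once. It gives (3) if we increase $v_j$ by $h>0$ and let $h\to0$. For each $y$ we have $(Av-y,v-b)>0$ on a large sphere centred at $b$, so $A$ is surjective by Brouwer's theorem. Hence (H) covers that setting.

Given $u^0$ and a bounded interval $I=(\alpha,\beta)$, put

$$\begin{gathered}\underline q=A^{-1}\min\{Au^0,\ f+\alpha e\},\qquad \overline q=A^{-1}\max\{Au^0,\ f+\beta e,\ A(b+\beta e)\},\\ Q=[\underline q,\overline q],\qquad D=|\overline q-\underline q|.\end{gathered} \tag{5}$$

Then $u^0\in Q$, and Lemma 1 shows that

$$S_J(x,Bx+te,f+te)\in Q\qquad(x\in Q,\ t\in I,\ J\subset N). \tag{6}$$

Since $R$ is a countable union of such intervals, we may always restrict $t$ to $I$.

In the next definition, and in Lemmas 2–5 and 7, $Q=[\underline q,\overline q]$ may be any box and $D=|\overline q-\underline q|$. We call order-preserving maps $G_t:Q\to Q$, $t\in I$, an *increasing family* if for all $s<t$ there is $\mu(s,t)>0$ with

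$$G_sx+\mu(s,t)e\le G_tx\qquad(x\in Q). \tag{7}$$

The family has *slope* $\kappa>0$ if one can take $\mu(s,t)=\kappa(t-s)$. In that case each power $G_t^p$, $p\ge1$, also has slope $\kappa$. No continuity is assumed.

**Lemma 2.** *Let $G_t$ have slope $\kappa$, let $X:I\to Q$ be nondecreasing, and put $E=\{t:G_tX(t)=X(t)\}$. Let $P_tx\in R^n$ be order-preserving in $(t,x)\in I\times Q$. For all $t\in E$ outside a null set, $d=X'(t)$ exists, $d\ge\kappa e$, and the following hold with $U_h=[X(t)-hd,\ X(t)+hd]$.*

*(a) For each $0<\gamma<\kappa/\|d\|$ there is $h_0>0$ such that $U_h\subset Q$ and $G_tU_h\subset U_{(1-\gamma)h}$ for $0<h\le h_0$.*

*(b) $\|P_tx-P_tX(t)\|=O(\|x-X(t)\|)$ as $x\to X(t)$.*

**Proof.** The monotone functions $X$ and $Z(s)=P_sX(s)$, and the Lipschitz function $\operatorname{dist}(s,E)$, are differentiable almost everywhere. Let all three be differentiable at $t\in E$. The last has a minimum at $t$, so $\operatorname{dist}(s,E)=o(|s-t|)$.

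For $s\in E$ with $s>t$, (7) gives $X(s)\ge X(t)+\kappa(s-t)e$. Hence $d\ge\kappa e$. For small $h$ it follows that $U_h\subset[X(t-2h),X(t+2h)]\subset Q$. Therefore $P_tU_h\subset[Z(t-2h),Z(t+2h)]$, which proves (b).

For (a), choose $\eta>0$ with $(1+\eta)(1-\kappa/\|d\|)<1-\gamma$. There are points $s=t+(1+\eta)h+o(h)$ in $E$, and they satisfy $X(s)\ge X(t)+hd$ for small $h$. Thus, for $x\in U_h$,

$$G_tx\le G_tX(s)\le X(s)-\kappa(s-t)e=X(t)+(1+\eta)h(d-\kappa e)+o(h).$$

Since $d-\kappa e\le(1-\kappa/\|d\|)d$, the right side is at most $X(t)+(1-\gamma)hd$ for small $h$. Points $s=t-(1+\eta)h+o(h)$ of $E$ give the lower bound in the same way. ∎

The next lemma is the main step of this section.

**Lemma 3.** *Let $G_t$ and $P_t$ be as in Lemma 2, let $x^0:I\to Q$ be nondecreasing, and put $x^k(t)=G_t^kx^0(t)$. For almost every $t\in I$ there are a periodic point $y$ of $G_t$ and constants $C$ and $0<\theta<1$ such that*

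$$\|P_tx^k(t)-P_tG_t^ky\|\le C\theta^k\qquad(k\ge0).$$

**Proof.** Define

$$X(t)=\liminf_{l\to\infty}x^{l!}(t),\qquad Y(t)=\limsup_{l\to\infty}x^{l!}(t).$$

By (7), both functions increase by at least $\kappa(t-s)e$ between $s$ and $t>s$.

*Step 1. For $s<t$ there are $a\in Q$ and $p\ge1$ with*

$$G_s^pa\le a\le G_t^pa,\qquad Y(s)\le a\le X(t). \tag{8}$$

Let $r=(s+t)/2$. Since $Q$ is compact, there are $k,p\ge1$ with $\|x^{k+p}(r)-x^k(r)\|\le\kappa(t-s)/2$. Let $(a^j)_{j\ge k}$ be the $p$-periodic sequence that equals $x^j(r)$ for $k\le j<k+p$. Then $\|G_ra^j-a^{j+1}\|\le\kappa(t-s)/2$, and so

$$G_sa^j\le a^{j+1}\le G_ta^j.$$

Induction gives $x^j(s)\le a^j\le x^j(t)$ for $j\ge k$. The common value $a$ of the $a^j$ with $p\mid j$ satisfies (8).

In particular $X$ and $Y$ have the same one-sided limits, and $x^{l!}(t)\to X(t)$ wherever $X$ is continuous.

*Step 2. Construction of a periodic point.* Let $X$ be differentiable at $t$. Then $X(s+)-X(s-)=o(|s-t|)$ as $s\to t$. Choose $h>0$ with $[t-h,t+h]\subset I$ and

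$$X(s+)-X(s-)\ll\kappa|s-t|e\qquad(0<|s-t|\le h). \tag{9}$$

Apply Step 1 to the pairs $(t-h/2,t)$ and $(t,t+h/2)$, and let $p$ be the product of the two periods. We obtain vectors

$$Y(t-h/2)\le a\le a'\le X(t+h/2)$$

with $a\le G_t^pa$ and $G_t^pa'\le a'$. An order-preserving map of a box into itself has a fixed point (Tarski [15]). Hence there is $y=G_t^py$ in $[a,a']$, and

$$Y(t-h)\ll y\ll X(t+h).$$

*Step 3. We have $y=X(t)$.* Suppose that $s>t$ and $y\ll X(s)$. Then $y\le x^{l!}(s)$ for some $l\ge p$. For $l'>l$, the number $j=l'!-l!$ is a positive multiple of $p$, so

$$y+\kappa(s-t)e=G_t^jy+\kappa(s-t)e\le G_s^jy\le x^{l'!}(s).$$

We have shown that, for $s>t$,

$$y\ll X(s)\ \Longrightarrow\ y\le X(s)-\kappa(s-t)e. \tag{10}$$

Let $\sigma=\inf\{s>t:y\ll X(s)\}$, which lies in $[t,t+h]$. By (10), $y\le X(\sigma+)-\kappa(\sigma-t)e$. If $\sigma>t$, then (9) gives $y\ll X(\sigma-)$, contrary to the definition of $\sigma$. So $\sigma=t$ and $y\le X(t)$.

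Likewise, $s<t$ and $y\gg Y(s)$ imply $y\ge Y(s)+\kappa(t-s)e$. Since (9) also holds for $Y$, the same argument gives $y\ge Y(t-)=X(t)$.

*Step 4. The rate.* By Steps 2 and 3, almost every $t$ belongs to one of the sets $E_p=\{t:G_t^pX(t)=X(t)\}$. For each $p$ and $0\le i<p$, apply Lemma 2 to the family $G_t^p$ and the maps $P_tG_t^i$. Discard the resulting countably many null sets.

For a remaining $t\in E_p$, put $y=X(t)$. Since $x^{l!}(t)\to y$, the sequence $(x^{jp}(t))_j$ enters $U_{h_0}$. By (a) it converges geometrically to $y$. By (b), $P_tx^{jp+i}(t)$ converges geometrically to $P_tG_t^iy$ for each $0\le i<p$. ∎

**Theorem 1.** *Assume (H) and fix any $u^0\in R^n$. For almost every $t\in R$ there are a periodic orbit $(v^k)_{k\ge1}$ of Algorithm SCP and constants $C$ and $0<\theta<1$, all depending on $t$, such that*

$$\|u^k-v^k\|\le C\theta^k\qquad(k\ge1).$$

*If, for such a $t$, two consecutive iterates are comparable, then $u^k$ converges geometrically to a solution of (2). This is the case when $u^0$ is a subsolution or a supersolution.*

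**Proof.** We take the obstacle as the variable. Let $P_t\psi=S_N(0,\psi,f+te)$ and $G_t\psi=BP_t\psi+te$. By (4) and (5), $P_t\psi\ge\underline q$ for $t\in I$. Hence $G_t$ maps $R^n$ into the box $[B\underline q+\alpha e,\ b+\beta e]$, and on this box it is an increasing family of slope $1$.

The obstacles $x^k(t)=Bu^k+te$ lie in this box and satisfy $x^{k+1}=G_tx^k$ and $u^{k+1}=P_tx^k$. Lemma 3 gives the estimate with $v^{k+1}=P_tG_t^ky$. This periodic sequence is an orbit of SCP because $v^{k+2}=P_t(Bv^{k+1}+te)$.

One step of SCP is order-preserving. So if two consecutive iterates are comparable, then $(u^k)$ is eventually monotonic and converges. The periodic orbit is then constant, and hence is a solution. Finally, Lemma 1 gives $u^0\le u^1$ for a subsolution and $u^0\ge u^1$ for a supersolution. ∎

**Remark 2.** Cycles can occur on an interval of shifts. Take $n=2$, $Au=u$, $f=-2e$ and $Bu=(\chi(u_2),\chi(u_1))$, where $\chi(r)=\max\{-1,\min\{1,2r\}\}$. For $u^0=(1,-1)$ and $|t|\le1/2$ we get $u^k=(-1)^ku^0+te$ for $k\ge1$.

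**Remark 3.** The geometric rate can fail on any prescribed null set $Z\subset(0,1)$, even for Lipschitz $B$ and monotonic iterates. Choose open sets $O_l\supset Z$ of measure at most $2^{-l}$, and put

$$g(r)=\sum_{l\ge1}\operatorname{meas}\{s\in O_l:0<s<r\}.$$

This function is bounded, continuous and nondecreasing, and $g'=+\infty$ on $Z$. Take $n=1$, $Au=u$ and $f=u^0=0$, and define $B$ by $B(r+g(r))=g(r)$. For $t\in Z$, the iterates $u^{k+1}=Bu^k+t$ increase to $u^*=t+g(t)$. The quotient $(Bu^*-Bu)/(u^*-u)$ is positive for $u<u^*$ and tends to $1$ as $u\uparrow u^*$. So the ratio of successive errors tends to $1$.

**Remark 4.** For almost every $t$, the conclusion of Theorem 1 holds for almost every $u^0$. Indeed, the vectors $u^k$, the vectors $\limsup_ju^{k+jp}$, and their images under one step of SCP are order-preserving functions of $(u^0,t)$. Such functions are continuous almost everywhere [11], and hence measurable. The conclusion is expressed by countably many relations among them, so Fubini's theorem applies. In the same way, for fixed $u^0$ the conclusion holds for (1) with obstacle $Bu+c$, for almost every $(f,c)\in R^{2n}$.

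## 3. Supersolutions and Subsolutions of an Increasing Family

Cycles disappear if (8) can be arranged with $p=1$. We achieve this by forbidding decreases during longer and longer phases. Let

$$K=\bigcup_{M=1,2,4,8,\dots}\{k:3M\le k<5M\}.$$

For an increasing family $G_t$ and a fixed $x^0\in Q$, define

$$x^{k+1}(t)=\begin{cases}\max\{x^k(t),\ G_tx^k(t)\},&k\in K,\\ G_tx^k(t),&k\notin K.\end{cases} \tag{11}$$

Each $x^k(t)$ is nondecreasing in $t$. In this section $X(t)=\liminf_kx^k(t)$ and $Y(t)=\limsup_kx^k(t)$. Induction gives two comparison rules for $l\ge k$:

$$a\le G_ta,\quad a\le x^k(t)\ \Longrightarrow\ a\le x^l(t), \tag{12}$$

$$G_tv\le v,\quad x^k(t)\le v\ \Longrightarrow\ x^l(t)\le G_t^jv. \tag{13}$$

Here $j$ is the number of indices in $\{k,\dots,l-1\}\setminus K$.

**Lemma 4.** *For all $t\in I$ outside a countable set, $x^k(t)\to X(t)$ and $G_tX(t)=X(t)$. If the family has slope $\kappa$, the convergence is geometric for almost every $t$.*

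**Proof.** Let $s<t$ and $\mu=\mu(s,t)$. The sequence $x^k(t)$ is nondecreasing for $3M\le k\le5M$. Taking $2M\ge D/\mu$, we find $k\in K$ with $|x^{k+1}(t)-x^k(t)|\le\mu$. The vector $v=x^k(t)$ then satisfies $G_sv\le G_tv-\mu e\le v$.

The sequence $G_s^jv$ is nonincreasing and bounded, so one of its terms $a$ satisfies $a-\mu e\le G_sa\le a$. Use (7), then (13) at $s$ and (12) at $t$. This gives

$$G_sa\le a\le G_ta,\qquad Y(s)\le a\le X(t). \tag{14}$$

Now let $X$ be continuous at $t$, which excludes only countably many points. By (14), $Y(t)\le X(t+)=X(t)$, so the iterates converge. For $s<t<s'$, take $a$ and $a'$ from (14) for the pairs $(s,t)$ and $(t,s')$. Then

$$X(s)\le a\le G_ta\le G_tX(t)\le G_ta'\le a'\le X(s').$$

Letting $s,s'\to t$ gives $G_tX(t)=X(t)$.

If the slope is $\kappa$, Lemma 2(a) applies at almost every $t$. For $h\le h_0$, a step with $k\in K$ maps $U_h$ into itself, and any other step maps it into $U_{(1-\gamma)h}$. At least $k/5$ of the first $k$ steps are of the second kind. Hence the convergence is geometric. ∎

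The next lemma gives a bound for a finite number of iterations.

**Lemma 5.** *Let $G_t$ have slope $\kappa$, and let $k\ge6$ and $0<\varepsilon\le D$. Then*

$$\operatorname{meas}\Big\{t\in I:\ \sup_{l\ge k}|x^l(t)-X(t)|>\varepsilon\Big\}\le\frac{36D}{\kappa k}\ln\frac{3D}{\varepsilon}.$$

**Proof.** We use F. Riesz's one-sided maximal inequality: if $\phi:R\to[0,D]$ is nondecreasing and $\lambda>0$, then

$$\operatorname{meas}\{t:\phi(t)-\phi(t-h)>\lambda h\ \text{for some }h>0\}\le D/\lambda.$$

To verify it, put $\hat\phi(t)=\inf_{h\ge0}\{\phi(t-h)+\lambda h\}$. This function is nondecreasing with values in $[0,D]$. The set in question is $\{\hat\phi<\phi\}$, and there $\hat\phi$ has right derivative $\lambda$. By reflection, the same inequality holds for increments to the right.

Choose a power of two $M$ with $6M\le k<12M$. For $s\in I$ define

$$v(s)=\inf\{y\in Q:y\ge x^{3M}(s),\ G_sy\le y\},$$

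$$w(s)=\sup\{y\in Q:y\le v(s),\ y\le G_sy\}.$$

The two sets contain $\overline q$ and $\underline q$, respectively. Since $G_s$ is order-preserving, $G_sv(s)\le v(s)$ and $w(s)\le G_sw(s)$. Both $v$ and $w$ are nondecreasing. Extend them by $\underline q$ for $s\le\alpha$ and by $\overline q$ for $s\ge\beta$.

Put $\lambda=\kappa M/\ln(3D/\varepsilon)$, so that $\lambda\le\kappa M$. Apply the maximal inequality to $|v-\underline q|$ and $|w-\underline q|$. Outside a set of $t$ of measure at most $3D/\lambda$ we have, for all $h\ge0$,

$$|v(t)-v(t-h)|\le\lambda h,\qquad |w(t\pm h)-w(t)|\le\lambda h. \tag{15}$$

The number $3D/\lambda$ does not exceed the asserted bound. Fix $t\in I$ satisfying (15), and write $x^j=x^j(t)$.

*The lower bound.* For $3M\le j<5M$ we have $x^j\le x^{j+1}\le v(t)$ by (11) and (13). Put $h_j=|x^{j+1}-x^j|/\kappa$. We claim that $x^j\ge v(t-h_j)$. This is trivial if $t-h_j\notin I$. Otherwise it follows from

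$$G_{t-h_j}x^j\le x^{j+1}-\kappa h_je\le x^j,\qquad x^j\ge x^{3M}(t-h_j).$$

By (15), the numbers $\delta_j=|v(t)-x^j|$ therefore satisfy

$$\delta_j\le\lambda h_j=\frac{\lambda}{\kappa}(\delta_j-\delta_{j+1}). \tag{16}$$

Hence $\delta_{4M}\le D\exp(-\kappa M/\lambda)=\varepsilon/3$. It follows that $\kappa h_j\le\varepsilon/(3M)$ for some $j$ with $4M\le j<5M$. For this $j$, the vector $a=w(t-h_j)$ satisfies

$$a\le x^j,\qquad a\le G_ta,\qquad |w(t)-a|\le\lambda h_j\le\varepsilon/3.$$

*The upper bound.* The vectors $z^j=G_t^jv(t)$ are nonincreasing and lie above $w(t)$. Put $h=|z^j-z^{j+1}|/\kappa$. If $t+h\in I$, then $G_{t+h}z^j\ge z^j$ and $z^j\le v(t+h)$, so $z^j\le w(t+h)$. The last inequality is trivial if $t+h\notin I$. By (15), the numbers $|z^j-w(t)|$ obey the same recursion as the $\delta_j$ in (16). Thus $|z^M-w(t)|\le\varepsilon/3$.

By (12) and (13), every $x^l$ with $l\ge6M$ lies in $[a,z^M]$, and so does $X(t)$. Since $|z^M-a|<\varepsilon$, the lemma follows. ∎

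## 4. A Two-Phase Schwarz Algorithm

**Algorithm TSA**

$1^0$. Choose a covering $N=N_1\cup\dots\cup N_m$ and any $u^0\in R^n$. Set $k:=0$.

$2^0$. For $i=1,\dots,m$, in parallel, compute $u^{k,i}$ from

$$\min\{Au^{k,i}-f,\ u^{k,i}-Bu^k\}_j=t\quad(j\in N_i),\qquad u^{k,i}_j=u^k_j\quad(j\notin N_i). \tag{17}$$

Put $w^k_j=\max\{u^{k,i}_j: i\text{ such that }j\in N_i\}$ for $j\in N$.

$3^0$. Set $u^{k+1}=\max\{u^k,w^k\}$ if $k\in K$, and $u^{k+1}=w^k$ otherwise.

$4^0$. Increase $k$ by one and return to $2^0$.

Algorithm SA of [17] solves the same subproblems and sets $u^{k+1}=\max_iu^{k,i}$. If no index lies in every $N_i$, this equals $\max\{u^k,w^k\}$. In that case SA stays at any supersolution, so some change is needed for arbitrary initial vectors.

From now on $Q$ and $D$ are given by (5), and $G_t$ denotes the map $u^k\mapsto w^k$. When $A$ is locally Lipschitz, $L\ge1$ denotes a Lipschitz constant of $A$ on $Q$ in the maximum norm.

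**Lemma 6.** *The maps $G_t$ form an increasing family on $Q$, of slope $1/L$ if $A$ is locally Lipschitz. The fixed points of $G_t$ are the solutions of (2). If $u^k$ is a subsolution, then $u^k\le u^{k,i}$ for all $i$, and $w^k=\max_iu^{k,i}$ is a subsolution.*

**Proof.** Write $T_{i,t}x=S_{N_i}(x,Bx+te,f+te)$. By Lemma 1 and (6), $T_{i,t}x$ and $G_tx$ lie in $Q$ and are order-preserving in $(t,x)$.

Let $s<t$, $v=T_{i,s}x$, $w=T_{i,t}x$ and $j\in N_i$. If $v_j=(Bx)_j+s$, then $w_j-v_j\ge t-s$. Otherwise $(Av)_j=f_j+s$. Let $v'\in Q$ be $v$ with its $j$th component replaced by $w_j$. By (3),

$$(Av')_j\ge(Aw)_j\ge(Av)_j+t-s.$$

Since $A$ is uniformly continuous on $Q$, the difference $w_j-v_j=\|v'-v\|$ has a positive lower bound depending only on $t-s$. In the Lipschitz case $(t-s)/L$ is such a bound. Taking the maximum over the $i$ with $j\in N_i$ proves (7).

Next suppose that $x\le y:=G_tx$. Then $T_{i,t}x\le y$ for all $i$. Given $j$, choose $i$ with $j\in N_i$ and $(T_{i,t}x)_j=y_j$. By (3) and $Bx\le By$,

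$$\min\{Ay-f,\ y-By\}_j\le\min\{AT_{i,t}x-f,\ T_{i,t}x-Bx\}_j=t.$$

So $y$ is a subsolution.

If $x$ is a subsolution, Lemma 1 gives $x\le T_{i,t}x$ for all $i$. Hence $x\le G_tx=\max_iT_{i,t}x$, and the last assertion follows.

If $x=G_tx$, then $x$ is a subsolution by the above. Thus $x\le T_{i,t}x\le x$ for all $i$, and $x$ solves (2). Conversely, a solution satisfies $T_{i,t}x=x$ by uniqueness. ∎

**Theorem 2.** *Assume (H), fix any $u^0\in R^n$, and let $u^k(t)$ be produced by Algorithm TSA.*

*(i) For all $t$ outside a countable set, $u^k(t)$ converges to a solution $u^*(t)$ of (2).*

*(ii) If $A$ is locally Lipschitz, the convergence is geometric for almost every $t$. Moreover, for every bounded open interval $I$, all $k\ge6$ and all $0<\varepsilon\le D$,*

$$\operatorname{meas}\Big\{t\in I:\ \sup_{l\ge k}|u^l(t)-u^*(t)|>\varepsilon\Big\}\le\frac{36LD}{k}\ln\frac{3D}{\varepsilon}. \tag{18}$$

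*(iii) At every $t$ for which $u^0$ is a subsolution, the iterates coincide with those of SA and form a nondecreasing sequence of subsolutions. If $B$ is continuous, they converge to a solution at every such $t$.*

**Proof.** Algorithm TSA is the iteration (11), so (i) and (ii) follow from Lemmas 4, 5 and 6.

In (iii), Lemma 6 and induction give $u^k\le u^{k,i}\le u^{k+1}=\max_iu^{k,i}$, and show that each $u^k$ is a subsolution. These sequences lie in $Q$, so they have a common limit. For continuous $B$ we pass to the limit in (17), as in [17]. ∎

Part (iii) recovers Theorem 2 of [17]. It also shows that (i) and (ii) apply to SA itself on any interval of shifts where $u^0$ is a subsolution.

**Remark 5.** The joint dependence of (18) on $D$, $k$ and $\varepsilon$ has the right order. Let $0<\varepsilon\le1/4$ and $k\ge n\ln(1/(2\varepsilon))$. Put $\rho=(2\varepsilon)^{1/k}$ and $t_j=(j-1)(1-\rho)$. Take $I=(0,1)$, $Au=u$, $f=u^0=0$, $b=e$ and

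$$(Bu)_j=\rho\min\{1,(u_j-t_j)^+\}.$$

Then $L=1$ and $D=2n$. If $t=t_j+\tau$ with $(1-\rho)/2<\tau<1-\rho$, the error of $u^k_j$ is $\tau\rho^k/(1-\rho)>\varepsilon$. These $n$ intervals are disjoint and lie in $I$. Their total length is

$$\frac{n(1-\rho)}2\ge\frac{D}{8k}\ln\frac1{2\varepsilon}.$$

**Remark 6.** Exceptional shifts can occur in (i). Take $n=1$, $Au=u$ and $f=u^0=0$, with $Bu=u/2$ for $u<1$ and $Bu=1$ for $u\ge1$. At $t=1/2$ the iterates tend to $1$, which is not a solution.

**Remark 7.** The Lipschitz condition cannot be omitted from (ii), even under the assumptions of [17]. Take $n=2$, $N_i=\{i\}$, $f=u^0=0$, $B\equiv-e$ and

$$Au=\big(u_1+(u_1-u_2)^{1/3},\ \ u_2+(u_2-u_1)^{1/3}\big).$$

For every $t\in(0,1)$ we get $u^k=(t-\delta_k)e$, where $\delta_k>0$ and $\delta_k-\delta_{k+1}=\delta_{k+1}^3$. Thus $\delta_k\to0$ and $\delta_{k+1}/\delta_k\to1$.

If full CPs are solved, (H) alone suffices. Apply (11) to the family of slope $1$ in the proof of Theorem 1, on a box enlarged to contain the initial obstacle. By Lemmas 4 and 2(b), $P_tx^k(t)$ converges geometrically to a solution for almost every $t$.

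## 5. A Damped Schwarz Algorithm

**Algorithm DSA**

$1^0$. Choose a covering of $N$, any $u^0\in R^n$, and numbers $\omega_k\in(0,1]$ with $\omega_0=1$ and $\sum\omega_k=\infty$. Set $k:=0$.

$2^0$. Compute $w^k$ as in step $2^0$ of TSA.

$3^0$. Set $u^{k+1}=u^k+\omega_k(w^k-u^k)$.

$4^0$. Increase $k$ by one and return to $2^0$.

Without damping, this algorithm cycles in the example of Remark 2. We show that small steps separate the orbits for different shifts, as (14) did for TSA.

A *damped orbit* of $G_t$ is a sequence in $Q$ with $x^{k+1}=x^k+\omega_k(G_tx^k-x^k)$ for $k\ge1$, whose steps $\omega_k\in(0,1]$ have infinite sum.

**Lemma 7.** *Let $G_t$ be any increasing family, and let $s<t$ and $\mu=\mu(s,t)$. Let $(x^k)$ and $(y^k)$ be damped orbits of $G_s$ and $G_t$, with possibly different steps, all at most $\mu/(10D)$. If $x^1+\mu e\le y^1$, then*

$$\limsup_kx^k+\tfrac25\mu e\le\liminf_ky^k.$$

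**Proof.** Put $\delta=\mu/10$. Let $\xi:[0,\infty)\to Q$ be the piecewise linear function with value $x^k$ at time $\omega_1+\dots+\omega_{k-1}$. Let $\hat\xi(\tau)$ be its value at the last node not after $\tau$. Define $\eta$ and $\hat\eta$ from $(y^k)$ and its own steps.

The functions $\xi$ and $\eta$ are $D$-Lipschitz, and $\|\xi-\hat\xi\|\le\delta$ and $\|\eta-\hat\eta\|\le\delta$. Between nodes,

$$\xi'=G_s\hat\xi-\hat\xi,\qquad \eta'=G_t\hat\eta-\hat\eta.$$

Call a pair of times $(\tau,\tau')$ *separated* if $\eta(\tau')-\xi(\tau)\ge4\delta e$. For such a pair put $z(\sigma)=\eta(\tau'+\sigma)-\xi(\tau+\sigma)$. As long as $z(\sigma)\ge2\delta e$, we have $\hat\xi(\tau+\sigma)\le\hat\eta(\tau'+\sigma)$. Then (7) gives $z'\ge8\delta e-z$ between nodes, and integration yields

$$z(\sigma)\ge(8-4\exp(-\sigma))\,\delta e.$$

By continuity no component of $z$ can reach $2\delta$, so this bound holds for all $\sigma\ge0$. In particular,

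$$z(\sigma)\ge4\delta e\quad(\sigma\ge0),\qquad z(\sigma)\ge6\delta e\quad(\sigma\ge1). \tag{19}$$

We first use the gain of $2\delta$ in (19) to enlarge the time lag. If $(\tau,\tau')$ is separated, then so is $(\tau+1,\tau'+1+r)$ for $0\le r\le2\delta/D$. The pair $(0,0)$ is separated. By induction, $(l,l+r)$ is separated for all integers $l\ge0$ and all $0\le r\le2l\delta/D$.

Next we use recurrence. Choose an integer $H$ such that among any $H+1$ points of $Q$, two are within distance $2\delta$. Then there are integers $\tau_0\ge HD/(2\delta)$ and $1\le p\le H$ with

$$\|\xi(\tau_0+p)-\xi(\tau_0)\|\le2\delta.$$

By the preceding paragraph, $(\tau_0,\tau')$ is separated for $\tau_0\le\tau'\le\tau_0+p$. Whenever $(\tau_0,\tau')$ is separated, (19) with $\sigma=p$ shows that $(\tau_0,\tau'+p)$ is separated. Hence $(\tau_0,\tau')$ is separated for all $\tau'\ge\tau_0$.

By (19) again, every pair with $\tau_0\le\tau\le\tau'$ is separated. Let $\tau'\to\infty$ and then $\tau\to\infty$. ∎

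**Theorem 3.** *Assume (H), fix any $u^0\in R^n$, and let $u^k(t)$ be produced by Algorithm DSA.*

*(i) For each choice of steps with $\omega_k\to0$, the iterates converge to a solution of (2) for all $t$ outside a countable set.*

*(ii) Let $A$ be locally Lipschitz. For almost every $t$ there are a solution $u^*(t)$ and numbers $\bar\omega(t),\gamma(t)>0$ with the following property. For every choice of steps with $\omega_k\le\bar\omega(t)$ for all $k\ge1$,*

$$\|u^k(t)-u^*(t)\|=O\Big(\exp\Big(-\gamma(t)\sum_{l<k}\omega_l\Big)\Big).$$

*In particular, every sufficiently small constant damping gives geometric convergence. On a bounded open interval $I$ one can arrange that $\int_I\gamma(t)^{-1}dt\le2LD$.*

**Proof.** For $0<r\le1$ we define a class $\Omega_r$ of step sequences. In case (i) it consists of the given sequence alone. In case (ii) it consists of all sequences allowed in step $1^0$ with $\omega_k\le r$ for $k\ge1$. Put

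$$X_r(t)=\inf_{\Omega_r}\liminf_ku^k(t),\qquad Y_r(t)=\sup_{\Omega_r}\limsup_ku^k(t).$$

As $r\downarrow0$, $X_r$ increases to a function $X$, and $Y_r$ decreases to a function $Y\ge X$.

Let $s<t$. Since $\omega_0=1$, we have $u^1(s)+\mu(s,t)e\le u^1(t)$. When both runs use the same steps, this inequality persists for every $k\ge1$. So Lemma 7 applies to suitable tails in case (i). In case (ii) it applies to any two step sequences in $\Omega_r$, once $r$ is small. In both cases, for small $r$,

$$Y_r(s)+\tfrac25\mu(s,t)e\le X_r(t). \tag{20}$$

Thus $X$ is nondecreasing, and $X(t)=Y(t)$ wherever $X$ is continuous.

Let $t$ be such a point, and put $z=G_tX(t)$. Take $s>t$ and $r$ small. By (20), each run with steps in $\Omega_r$ satisfies $u^k(s)\ge X(t)$ for large $k$. For these $k$,

$$u^{k+1}(s)-z\ge(1-\omega_k)(u^k(s)-z).$$

Since $\sum\omega_k=\infty$, we obtain $z\le X_r(s)\le X(s)$. For $s<t$ the reversed argument gives $z\ge Y_r(s)\ge X(s)$. Letting $s\to t$ shows that $z=X(t)$, which solves (2) by Lemma 6. This proves (i).

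In case (ii), Lemma 2(a) applies at almost every $t\in I$, with $\gamma(t)=1/(2L\|X'(t)\|)$. Set $u^*(t)=X(t)$. Since $X(t)=Y(t)$, there is $\bar\omega$ such that $[X_{\bar\omega}(t),Y_{\bar\omega}(t)]$ lies in the interior of $U_{h_0}$. Every run with steps in $\Omega_{\bar\omega}$ therefore enters $U_{h_0}$. For $h\le h_0$, step $k$ maps $U_h$ into $U_{(1-\gamma\omega_k)h}$, which gives the rate. Finally, $\int_I\|X'\|\,dt\le\int_I|X'|\,dt\le D$. ∎

**Remark 8.** If $A$ is locally Lipschitz and all $\omega_k=1$, Lemmas 3 and 6 show that DSA converges geometrically to a cycle for almost every $t$. More generally, Lemmas 2–5 and 7 use only order preservation and (7). They apply to $G_tx=g(x)+te$ for every bounded order-preserving map $g:R^n\to R^n$.
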